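# Optimal-Order Guarantees for Extended Target Recovery in Randomized Stepped Frequency Radars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Randomized Stepped Frequency Radar (RSFR) with $N$ pulses and $M$ carriers sees each extended target as one block of a block-sparse vector. Wang, Huang and Liu proved that mixed $\ell_{2,1}$ minimization recovers on the order of $N/(M\log MN)$ targets with random velocities and random range profiles, under a narrowband approximation. This paper determines the optimal order. If only the velocities are random, on the order of $N/(M\log M)$ targets are recovered, simultaneously for all range profiles and for all $M$ and $N$. If $N\ge M\log^3M$ and the profiles are not concentrated on a few carriers, the number rises to order $N/M$, so the number of scatterers can be proportional to the number of pulses. Both guarantees are stable under noise and extend to the wideband model. Converse results show that neither order can be improved when $N\ge M\log^3M$.

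## I. Introduction

Randomized Stepped Frequency Radar draws the carrier of each pulse at random and thereby synthesizes a large bandwidth from narrowband pulses. The resulting range cells are often much smaller than a target, which then appears as a group of scatterers with a common velocity. A basic design question is how many such extended targets can be reconstructed from $N$ pulses on $M$ carriers.

Huang et al. [2] guaranteed recovery of order $\sqrt{N/\log MN}$ individual scatterers. Wang, Huang and Liu [1] used block sparsity and the average-case theory of [3] to reach $K=O(N/(M\log MN))$ extended targets. Their theorem assumes random velocities, independent random profiles and negligible relative bandwidth. Li et al. [4] later computed block phase transitions for complex Gaussian matrices and supported their use in radar by simulation.

For non-block recovery from subsampled unitary matrices, more is now known. Burstein, Iosevich and Krause [5] proved restricted isometry of order $k$ from $O(k\log(2k)\log(2eN/k))$ Fourier rows. Closest to this paper, Chen et al. [6] fixed a sampling fraction $\gamma$ and showed that, for large $N$, $\ell_1$ minimization recovers every vector on a random support of size $c\gamma N/\log(e/\gamma)$. In [7] they established the Gaussian phase transition at fixed $\gamma$ for random supports and phases. These results do not settle the radar problem. The $\ell_{2,1}$ norm couples $M$ differently sampled signals, and the sampling fraction $1/M$ may tend to zero. Moreover, treating the carriers separately cannot remove the factor $\log M$.

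In this work, we prove a non-asymptotic recovery condition governed by one parameter, the largest share of normalized target energy on a single carrier. It holds simultaneously for all profiles obeying a given bound on this parameter, including profiles chosen after the frequency code is known. Its two extreme cases compare with [1] as follows.

| | Number of targets | Range profiles | Model |
|---|---|---|---|
| [1] | $N/(M\log MN)$ | random, independent | narrowband, noiseless |
| Corollary 1(a) | $N/(M\log M)$ | all | narrowband or wideband, noisy |
| Corollary 1(b) | $N/M$ | all spectrally spread ones | narrowband or wideband, noisy |

Theorem 3 gives matching converses in the narrowband model.

Several ingredients have earlier sources. Lemma 2 is a variant of Bourgain's $\Lambda(p)$ theorem [8] for sets of arbitrary density. The use of convexity there goes back to Talagrand [9]. Controlling all scales by one telescoping potential appears in van Handel's interpolation method [10] and in the greedy proof of the $\Lambda(p)$ theorem in [11]. Lemma 3 uses Maurey's empirical method [12], as in the margin bounds of [13] and the Fourier sampling bounds of [14]. The new step in that lemma is to share the cost of locating the blocks among the carriers. The converse uses a Riesz product.

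Section II gives the signal model and Section III recalls block sparse recovery. Section IV develops the recovery condition and its converse. Section V concludes, and the proofs are in the appendices.

We write $[n]=\{0,\dots,n-1\}$ and $j=\sqrt{-1}$. Logarithms are natural and $\log_+=\max(\log,0)$. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. For $f\in\mathbb C^N$, let $\|f\|_{(s)}=(N^{-1}\sum_n|f(n)|^s)^{1/s}$. We set $\mathbb G=\mathbb Z+j\mathbb Z$ and $|v|_*=\sum_q(|\mathrm{Re}\,v_q|+|\mathrm{Im}\,v_q|)$. A subscript $T$ sets the entries or blocks outside $T$ to zero.

## II. RSFR Signal Model

### A. Transmission and radar returns

We use the on-grid model of [1]. Pulse $n\in[N]$ has carrier $f_c+C_n\Delta f$, where the $C_n$ are independent and uniform on $[M]$, with $M\ge2$. Put
$$L=N/M,\qquad \xi_m=1+m\Delta f/f_c,\qquad \Omega_m=\{n:C_n=m\}.$$
A scene $x\in\mathbb C^{MQ}$ has one block $x_q\in\mathbb C^M$ for each Doppler cell $q\in[Q]$. This block is the range profile of the target in that cell. The echo is $y=\Psi x+w$, where $w$ is noise and
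$$[\Psi x]_n=\frac1{\sqrt N}\sum_{q\in[Q]}\sum_{p\in[M]}[x_q]_p\,e^{j2\pi pC_n/M+j2\pi q\xi_{C_n}n/N}.$$

We treat two cases.

- **Narrowband**, as analyzed in [1]: every $\xi_m$ is replaced by $1$, and $Q=N$. We set $B=1$.
- **Wideband**: $\xi_{M-1}\le2$ and $N/4\le Q\le(1-\gamma)N/\xi_{M-1}$ for some $\gamma\in(0,1)$. We set $B=16/\gamma^2$.

In the second case the Doppler grid covers at most a fraction $1-\gamma$ of the unambiguous interval of the highest carrier.

### B. Matrix form by carrier

Apply a unitary Fourier transform to each block, and define $x^m\in\mathbb C^Q$ by
$$x^m_q=M^{-1/2}\sum_p[x_q]_p\,e^{j2\pi pm/M}.$$
Let $A_m\in\mathbb C^{N\times Q}$ have entries $e^{j2\pi q\xi_mn/N}$. Then
$$[\Psi x]_n=L^{-1/2}(A_mx^m)(n),\qquad n\in\Omega_m. \tag{1}$$
We have $\|x_q\|_2^2=\sum_m|x^m_q|^2$. With $\|x\|_{2,1}=\sum_q\|x_q\|_2$, Minkowski's inequality gives
$$\Big(\sum_m\|x^m\|_1^2\Big)^{1/2}\le\|x\|_{2,1}. \tag{2}$$

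## III. Block Sparse Recovery

### A. The decoder and the earlier guarantee

Given $\|w\|_2\le\eta$, the scene is estimated by
$$\hat x\in\arg\min_z\|z\|_{2,1}\quad\text{s.t.}\quad\|\Psi z-y\|_2\le\eta. \tag{3}$$
We say that $x$ is *recovered exactly* if it is the unique solution when $\eta=0$. The analysis in [1] assumes the following prior.

- M1) The block support $T$ is a uniformly random $K$-subset of the Doppler cells, independent of the code.
- M2) The signs of the entries of $x$ have mean zero.
- M3) The nonzero blocks have independent directions.

**Theorem 1** ([1, Thms. 1 and 3]). *Consider the narrowband model under M1–M3. Let*
$$\delta_1=24\sqrt{\tfrac{M-1}N}\log(MN)\Big(2\sqrt{\log\tfrac{MN}\epsilon}+1\Big),\qquad \delta_2=\tfrac32\sqrt{\tfrac{M-1}N}\Big(2\sqrt{\log\tfrac{2M}\epsilon}+1\Big).$$
*If $\delta_1+\delta_2<1/8$ and*
$$K\le\frac{N(1/8-\delta_1-\delta_2)^2}{81M\log(MN)(1+2\delta_2/3)},$$
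*then $x$ is recovered exactly with probability at least $1-\epsilon-4(MN)^{-4\log2}$.*

The condition on $\delta_1$ forces $N\gtrsim M\log^3(MN)$. We do not use Theorem 1 below, and we keep only assumption M1.

### B. The spectral peak of a scene

For $q\in T$ with $x_q\ne0$, let $u_q=x_q/\|x_q\|_2$. Set all other blocks of $u$ to zero. The *spectral peak* of $x$ on $T$ is
$$\kappa(x)=\max_m\frac{\|u^m\|_2^2}{K}\le1. \tag{4}$$
It does not depend on the strengths of the targets.

Typical scenes have a small peak. If every target has at most $P$ scatterers, Cauchy–Schwarz gives $\kappa(x)\le P/M$, whatever their positions and coefficients.

Suppose instead that all $M$ cells of every target carry independent $\mathcal{CN}(0,1)$ coefficients, as in the simulations of [1]. Then $\mathbb P(|u^m_q|^2>t)=(1-t)^{M-1}$, so $\mathbb E\,e^{(M-1)|u^m_q|^2/2}\le2$. Jensen's inequality and a union bound give
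$$\mathbb P(\kappa(x)>t)\le2Me^{-(M-1)t/2}. \tag{5}$$

## IV. Performance Analysis for RSFR

We must show that an error $h$ with a small echo correlates only weakly with the scene directions $u$. We pass through the norms $\|A_mh^m\|_{(8/7)}$ of the fully sampled echoes. Subsection A bounds the correlation by these norms, using only the random support. Subsection B bounds the norms, using only the random code. Subsection C combines the two, and Subsection D gives the converse.

### A. Analysis on the Doppler support

The bandwidth enters the analysis only through the next lemma.

**Lemma 1.** *For all $m$ and all $h\in\mathbb C^Q$, we have $\|h\|_\infty\le B\|A_mh\|_{(1)}$.*

*Proof.* See Appendix A.

On a random support, this bound on single coefficients improves to a bound on all of them together.

**Lemma 2.** *Assume M1, $\rho:=K/Q\le1/3$ and $MK\le N$. With probability at least $1-N^{-8}$, the following holds for all $m$, all $h\in\mathbb C^Q$, and all $u\in\mathbb C^Q$ supported on $T$ with $\|u\|_\infty\le1$:*
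$$\sum_q|u_qh_q|\le c_1\Big[B\big(\|u\|_2+\sqrt{\rho K}\big)\|A_mh\|_{(8/7)}+\sqrt\rho\,\|h\|_1\Big]. \tag{6}$$
*Here $c_1$ is an absolute constant.*

*Proof.* See Appendix B.

### B. Analysis on the frequency code

For $h\in\mathbb C^{MQ}$, put
$$F_m=\|A_mh^m\|_{(8/7)},\qquad \nu_m^2=\frac1L\sum_{n\in\Omega_m}|(A_mh^m)(n)|^2,\qquad R=\|h_{T^c}\|_{2,1}. \tag{7}$$
By (1), $\sum_m\nu_m^2=\|\Psi h\|_2^2$. The next lemma bounds $F_m$ without a logarithmic loss, apart from a controlled number of exceptional carriers.

**Lemma 3.** *Fix a $K$-set $T$, an integer $D\ge K$ and $\epsilon\in(0,1)$. Suppose that $L\ge\max\{D,\,D^{2/3}\log(M/\epsilon)\}$. With probability at least $1-\epsilon$, the following holds. For every $h\in\mathbb C^{MQ}$ and every real $D'\in(0,D]$, there are a set $I\subset[M]$ and numbers $s_m\ge0$ such that*
$$|I|\le\frac{D'\log M}{L},\qquad\sum_ms_m^2\lesssim\frac{R^2}{D'},$$
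*and, with an absolute constant $c_2$,*
$$F_m\le c_2\big(\nu_m+s_m+\|h^m_T\|_1/\sqrt D\big)\qquad\text{for all }m\notin I. \tag{8}$$

*Proof.* See Appendix C.

### C. Unique recovery condition

We can now state the main result.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Assume M1 in the narrowband or the wideband model. Let $\kappa\in[1/M,1]$ and $\epsilon\in(0,1)$, and suppose that*
$$N\ge c_0B^2M\Big[K+K\kappa\log^2(e/\kappa)\log M+K^{2/3}\log(M/\epsilon)\Big]. \tag{9}$$
*Then, with probability at least $1-\epsilon-N^{-8}$, the following holds simultaneously for all $x$ with $\kappa(x)\le\kappa$ and all $w$ with $\|w\|_2\le\eta$. Every solution of (3) satisfies*
$$\|\hat x-x\|_{2,1}\lesssim\sqrt{\min\{1/\kappa,\log M\}}\,\Big(\|x_{T^c}\|_{2,1}+B\sqrt K\,\eta\Big). \tag{10}$$
*In particular, every such $x$ supported on $T$ is recovered exactly.*

*Proof.* See Appendix D.

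**Corollary 1.** *Assume M1. There is $c>0$, depending only on $B$, such that each of the following holds with probability at least $1-2N^{-8}$.*

*(a) If $K\le cN/(M\log M)$, then every scene supported on $T$ is recovered exactly.*

*(b) If $N\ge M\log^3M$ and $K\le cN/M$, then every scene supported on $T$ with $\kappa(x)\le1/\log^2M$ is recovered exactly.*

*Proof.* Take $\epsilon=N^{-8}$, so that $\log(M/\epsilon)\lesssim\log M+L^{1/3}$. For (a), take $\kappa=1$. For (b), take $\kappa=\min\{1,\log^{-2}M\}$, and use $\kappa\log^2(e/\kappa)\lesssim\sqrt\kappa$ and $\log M\le L^{1/3}$. In both cases the bracket in (9) is $\lesssim c^{2/3}L$ for $c\le1$. Hence (9) holds when $c$ is small. ∎

Compared with Theorem 1, part (a) removes M2 and M3 and replaces $\log MN$ by $\log M$. Part (b) removes the logarithm entirely. It covers all targets with at most $M/\log^2M$ scatterers each. By (5), it also covers fully occupied Gaussian profiles with probability tending to one as $M\to\infty$. For bounded $M$, part (a) already gives the order $N/M$.

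### D. Necessary conditions

The factor $\log M$ in part (a) is needed, even for profiles obeying M2 and M3.

**Theorem 3.** *Fix any $K$-set $T$.*

*(a) If $N<MK$, then for every code there are two distinct scenes on $T$, both with spectral peak $1/M$, that have the same echo.*

*(b) Consider the narrowband model and an integer $s\in[1,M]$. For $m<s$ and $q\in T$, let the $\sqrt s\,x^m_q$ be independent and uniform on the unit circle, independently of the code. Let all other $x^m_q$ vanish. Then $\kappa(x)=1/s$, M2 and M3 hold, and*
$$\mathbb P(x\text{ is recovered exactly})\le12\sqrt{\frac{Ns}{MK\log M}}+4\sqrt{\frac{\log M}K}. \tag{11}$$

*Proof.* See Appendix E.

By part (a), no decoder can improve the order in Corollary 1(b). Next take $s=1$, $N\ge M\log^2M$ and $K\ge tN/(M\log M)$. The right side of (11) is then at most $16/\sqrt t$. Thus Corollary 1(a) has the optimal order for the decoder (3).

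For general $\kappa$, take $s=\lceil1/\kappa\rceil$. When $K$ is at least a large multiple of $\log^3M$, Theorem 3 shows that success with probability $1/2$ requires $N\gtrsim MK(1+\kappa\log M)$. For fixed $\epsilon$, condition (9) matches this if $\kappa$ is bounded below or if $\kappa\le\log^{-2}M$. Between these ranges, a gap of at most $O((\log\log M)^2)$ remains.

Assumption M1 cannot simply be dropped, as the Dirac comb of [15] shows. In the narrowband model, let $K$ divide $N$ and let $T$ consist of the multiples of $N/K$. On $T$, row $n$ of $A_0$ depends only on $n\bmod K$. The ambiguity in Theorem 3(a) therefore arises unless $\Omega_0$ meets every residue class. That event has probability $(1-(1-1/M)^{N/K})^K$, which tends to zero if $K\to\infty$ and $N\le\frac12MK\log K$.

## V. Conclusion

For targets with random velocities and $N\ge M\log^3M$, mixed $\ell_{2,1}$ minimization in a narrowband RSFR handles $\Theta(N/(M\log M))$ targets with arbitrary range profiles, and $\Theta(N/M)$ targets with spectrally spread profiles. The guarantees are uniform over the profiles, tolerate noise, and carry over to the wideband model. We have not optimized the constants, and the results concern orders of growth. Whether the factor $\log^2(e/\kappa)$ in (9) can be removed is left open.

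## Appendix A: Proof of Lemma 1

In the narrowband case, the claim follows from Fourier inversion.

In the wideband case, put $\delta=\xi_m/N$ and $P(t)=\sum_qh_qe^{j2\pi qt}$, so that $(A_mh)(n)=P(n\delta)$. Since $N\delta\ge1$, every point of $\mathbb R/\mathbb Z$ is within $\delta/2$ of some $n\delta$ with $n\in[N]$.

We use M. Riesz's lemma [16, Sec. 5.1]. If a real trigonometric polynomial $W$ of degree at most $d$ has $W(t_0)=\|W\|_\infty$, then $W(t)\ge\|W\|_\infty\cos(2\pi d(t-t_0))$ for $|t-t_0|\le1/(4d)$. For complex $W$, apply this to the real part of a suitable unimodular multiple. If $2d\delta\le1-\gamma/2$, we obtain
$$\max_n|W(n\delta)|\ge\sin(\pi\gamma/4)\|W\|_\infty\ge(\gamma/2)\|W\|_\infty.$$

Let $\Phi\ge0$ be the Fejér kernel of degree $d_1=\lfloor\gamma/(4\delta)\rfloor$, normalized by $\Phi(0)=1$. Then $\int_0^1\Phi=1/(d_1+1)\le4\delta/\gamma$. For fixed $t$, take
$$W(t')=P(t')e^{-j2\pi\lfloor Q/2\rfloor t'}\Phi(t'-t).$$
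Its degree is at most $d=\lfloor Q/2\rfloor+d_1$, and $2d\delta\le Q\delta+\gamma/2\le1-\gamma/2$. Therefore
$$|P(t)|\le\frac2\gamma\sum_n|P(n\delta)|\,\Phi(n\delta-t).$$
Integration gives $|h_q|\le\int_0^1|P|\le(8\xi_m/\gamma^2)\|A_mh\|_{(1)}$. ∎

## Appendix B: Proof of Lemma 2

We use the standard smoothness inequality in $L^s$, $s\ge2$. If $J_f$ is the real derivative of $\frac12\|\cdot\|_s^2$ at $f$, then
$$\tfrac12\|f+g\|_s^2\le\tfrac12\|f\|_s^2+J_f(g)+\tfrac{s-1}2\|g\|_s^2. \tag{12}$$
It follows by differentiating twice along $g$ and applying Hölder's inequality.

**Step 1: a fixed family of sets.** Fix $m$. By Lemma 1 and the Hahn–Banach theorem, there are $b_q\in\mathbb C^N$ with $\|b_q\|_\infty\le1$ such that
$$h_q=\frac BN\sum_n\overline{b_q(n)}\,(A_mh)(n)\qquad\text{for all }h. \tag{13}$$
Let $G(z)=\frac12\|\sum_qz_qb_q\|_{(8)}^2$, and let $g(z)\in\mathbb C^Q$ be its gradient for the inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$. Then $g(\tau z)=\tau g(z)$ for $\tau\ge0$. For $v\in\mathbb G^Q$, define
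$$S_m(v)=\{q:|g_q(v)|>8\}.$$
These sets depend on neither $T$ nor $h$.

**Step 2: intersections with $T$.** For a fixed set $S$ and a positive $t\ge e\sqrt\rho\,|S|$,
$$\mathbb P(|T\cap S|\ge t)\le\binom{|S|}{\lceil t\rceil}\rho^{\lceil t\rceil}\le\rho^{t/2}.$$
For $1\le r\le K$, put $\phi(r)=r\log(5eQ/r)$, which is at least $\log N$. At most $\binom{4Q+r}r\le e^{\phi(r)}$ vectors $v$ have $|v|_*=r$.

Take $t=e\sqrt\rho\,|S_m(v)|+20\phi(r)/\log(1/\rho)$. A union bound over $m$, $r$ and $v$ gives failure probability at most $MKN^{-9}\le N^{-8}$. We also have $\log(1/\rho)\ge1$ and
$$\log(5eQ/r)=2\log(1/\rho)+\log(5e)+\log(\rho K/r).$$
Outside the failure event, therefore, for all $m$ and $v$,
$$|T\cap S_m(v)|\le100r+e\sqrt\rho\,|S_m(v)|+20r\log_+(\rho K/r),\qquad r=|v|_*. \tag{14}$$
This also covers $r>K$, where it is trivial, and $r=0$, where the set is empty and the last term is read as zero.

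**Step 3: approximating the level sets of $h$.** Let $h\ne0$, $F=B\|A_mh\|_{(8/7)}$ and $\tau_k=2^{-k}F$ for $k\ge0$. Let $\tau_kv_k$ minimize
$$\Phi_k(z)=G(z)-\mathrm{Re}\langle h,z\rangle+\tau_k|z|_*$$
over $z\in\tau_k\mathbb G^Q$, and put $r_k=|v_k|_*$.

By (13) and Hölder's inequality, $G(z)-\mathrm{Re}\langle h,z\rangle\ge-F^2/2$. Hence the minimum $V_k$ exists and lies in $[-F^2/2,0]$. The lattices are nested, so
$$V_{k+1}\le\Phi_{k+1}(\tau_kv_k)=V_k-\tau_k^2r_k/2.$$
Summing over $k$ gives
$$\sum_k\tau_k^2r_k\le F^2,\qquad\text{and in particular}\quad r_k\le4^k. \tag{15}$$

Now change one coordinate of the minimizer by $\pm\tau_k$ or $\pm j\tau_k$. By minimality and (12), the real and imaginary parts of $\tau_kg_q(v_k)-h_q$ are at most $\frac92\tau_k$ in absolute value. Its modulus is thus at most $7\tau_k$, and
$$\{q:|h_q|>15\tau_k\}\subset S_m(v_k)\subset\{q:|h_q|>\tau_k\}. \tag{16}$$

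**Step 4: summation.** Since $\|h\|_\infty\le F$, the shells $\{q\in T:15\tau_k<|h_q|\le30\tau_k\}$ cover the support of $h_T$. From shell $k$, put $100r_k$ entries into a vector $h'$, or all entries if there are fewer. Let $h''=h_T-h'$. By (15), $\|h'\|_2\le300F$. By (14) and (16), with $a=\rho K$,
$$\|h''\|_1\lesssim\sqrt\rho\sum_k\tau_k\,\#\{q:|h_q|>\tau_k\}+\sum_k\tau_kr_k\log_+(a/r_k).$$
The first sum is at most $2\|h\|_1$. For the second, use $r\log_+(a/r)\le\min\{a,4a^{1/4}r^{3/4}\}$ and $r_k\le4^k$. That sum is at most
$$F\sqrt a\sum_k\min\Big\{\frac{\sqrt a}{2^k},\,4\Big(\frac{2^k}{\sqrt a}\Big)^{1/2}\Big\}\lesssim F\sqrt a.$$
Finally, $\sum_q|u_qh_q|\le\|u\|_2\|h'\|_2+\|h''\|_1$, which proves (6). ∎

## Appendix C: Proof of Lemma 3

Let $\mu$ be the uniform probability measure on $[N]$. Put
$$r_k=\lfloor D2^{-1.8k}\rfloor,\qquad L_k=L2^{-1.2k},$$
and let $k_*$ be the largest $k$ with $r_k\ge1$. For $0\le k\le k_*$ we have $2^{1.2k}\le D^{2/3}$, so
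$$L_k\ge\log(M/\epsilon). \tag{17}$$

**Step 1: the good event.** For $k\le k_*$ and $S\subset[Q]$ with $|S|\le r_k$, let $\mathcal V_k(S)$ be the set of $v\in\mathbb G^Q$ supported on $T\cup S$ with $|v|_*\le r_k$. Define
$$\Lambda_{m,k}(v)=\Big\{n:|(A_mv)(n)|>\frac{2^kr_k}{(k+1)\sqrt D}\Big\}.$$
Let $a$ be an absolute constant, chosen below. Call carrier $m$ *$(k,S)$-bad* if some $\Lambda=\Lambda_{m,k}(v)$ with $v\in\mathcal V_k(S)$ satisfies
$$|\Lambda\cap\Omega_m|<\tfrac12L\mu(\Lambda)-aL_k. \tag{18}$$
We claim that, with probability at least $1-\epsilon$, both of the following hold:

1. $|\Omega_m|\le4L$ for all $m$.
2. For all such $k$ and $S$, at most $|S|\log M/(3L_k)$ carriers are $(k,S)$-bad.

By Chernoff's bound, the first fails with probability at most $Me^{-2L}\le\epsilon/2$.

For the second, fix $i$ distinct carriers and one set $\Lambda_m$ for each. The sum $Z=\sum_m|\Lambda_m\cap\Omega_m|$ over these carriers is a sum of independent indicators, one per pulse. Its mean is $L\sum_m\mu(\Lambda_m)$, and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Hence all $i$ sets satisfy (18) with probability at most $e^{-aiL_k}$.

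Fix $k$ and $d=|S|$, and take $i=\lfloor d\log M/(3L_k)\rfloor+1$. We count the possible choices.

- There are at most $M^d(eL/d)^d$ sets $S$, read as $1$ if $d=0$. Here $d\log M\le3iL_k$. Also $d\log(eL/d)\lesssim L_k$, because $d\le L2^{-1.8k}$.
- There are at most $M^i\le e^{iL_k}$ sets of carriers, by (17).
- Since $|T\cup S|\le2D$, each carrier has at most $\binom{8D+r_k}{r_k}\le(9eD/r_k)^{r_k}$ choices of $v$. The logarithm of this number is $\lesssim(k+1)D2^{-1.8k}\lesssim L_k$.

The total is at most $e^{a'iL_k}$ for an absolute constant $a'$. Choose $a=a'+4$. The failure probability for the given $k$ and $d$ is then at most $e^{-4L_k}$.

There are at most $1+L_k\le e^{L_k}$ values of $d$. Also $L_k\ge(1+k_*-k)\log(M/\epsilon)$ by (17). The total failure probability is thus at most $\sum_{l\ge1}(\epsilon/M)^{3l}\le\epsilon/2$. This proves the claim, and we now fix a code with both properties.

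**Step 2: choosing blocks common to all carriers.** Let $\mu_m=\mu+L^{-1}\sum_{n\in\Omega_m}\delta_n$, a measure of mass at most $5$. Write $\|\cdot\|_{16,m}$ for the norm of $L^{16}(\mu_m)$. Applying (12) repeatedly to independent copies $X_i$ of a random function $X$ gives Maurey's bound
$$\mathbb E\Big\|\frac1r\sum_{i=1}^rX_i-\mathbb EX\Big\|_{16,m}^2\lesssim\frac{\mathbb E\|X\|_{16,m}^2}r. \tag{19}$$

Fix $h$ and $D'$, and put $d_k=\lfloor D'2^{-1.8k}\rfloor\le r_k$. For each $k\le k_*$, we claim there is a scene $z^{(k)}$, supported on a set $S_k\subset T^c$ of at most $d_k$ blocks, such that $\|z^{(k)}\|_{2,1}\le R$ and
$$\sum_m\sigma_{m,k}^2\lesssim\frac{2^{1.8k}R^2}{D'},\qquad \sigma_{m,k}:=\big\|A_m(h_{T^c}-z^{(k)})^m\big\|_{16,m}. \tag{20}$$

If $d_k=0$ or $R=0$, take $z^{(k)}=0$ and use (2). Otherwise, choose $q\in T^c$ with probability $\|h_q\|_2/R$, and let $Y$ have the single nonzero block $Y_q=Rh_q/\|h_q\|_2$. Then $\mathbb EY=h_{T^c}$ and $\sum_m\|A_mY^m\|_{16,m}^2\lesssim R^2$. Summing (19) over $m$ shows that some average of $d_k$ copies of $Y$ satisfies (20).

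Define
$$s_m^2=\frac{\|h^m_{T^c}\|_1^2}D+\sum_{k\le k_*}\frac1{(k+1)^2}\Big(2^{-1.8k}\sigma_{m,k}^2+\frac{\|(z^{(k)})^m\|_1^2}D\Big).$$
By (2) and (20), $\sum_ms_m^2\lesssim R^2/D'$.

Let $I$ consist of the carriers that are $(k,S_k)$-bad for some $k\le k_*$. By Step 1,
$$|I|\le\frac{D'\log M}{3L}\sum_{k\ge0}2^{-0.6k}\le\frac{D'\log M}L.$$

**Step 3: approximation within one carrier.** Fix $m\notin I$. Put $f=A_mh^m$ and $t=s_m+\|h^m_T\|_1/\sqrt D$. Then $\|f\|_\infty\le\|h^m\|_1\le\sqrt D\,t$, so we may assume $t>0$.

For $k\le k_*$, the vector $b=h^m_T+(z^{(k)})^m$ satisfies
$$|b|_*\le\lambda:=2(k+1)\sqrt D\,t.$$
It is therefore the mean of a random vector that is either zero or has a single nonzero entry, located in $T\cup S_k$ and equal to $\pm\lambda$ or $\pm j\lambda$. Apply (19) with $r_k$ copies, and use $\sigma_{m,k}\le(k+1)2^{0.9k}t$. We obtain $v\in\mathcal V_k(S_k)$ such that $f_k=(\lambda/r_k)A_mv$ obeys
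$$\|f-f_k\|_{16,m}\lesssim(k+1)2^{0.9k}t.$$
By Markov's inequality,
$$\mu_m\big(|f-f_k|>2^kt\big)\lesssim(k+1)^{16}2^{-1.6k}\lesssim2^{-1.2k}. \tag{21}$$

The set $\{|f_k|>2^{k+1}t\}$ is exactly $\Lambda_{m,k}(v)$, and it does not satisfy (18) because $m\notin I$. Using (21) once for $\mu$ and once for the sampled points, we get
$$\mu\big(|f|>3\cdot2^kt\big)\lesssim\frac1L\#\{n\in\Omega_m:|f(n)|>2^kt\}+2^{-1.2k}. \tag{22}$$
For $k>k_*$ we have $\|f\|_\infty\le\sqrt D\,t<2^kt$, so (22) holds for all $k\ge0$.

Multiply (22) by $(2^kt)^{8/7}$ and sum over $k$. Since $8/7<1.2$,
$$F_m^{8/7}\lesssim t^{8/7}+\frac1L\sum_{n\in\Omega_m}|f(n)|^{8/7}\lesssim t^{8/7}+\nu_m^{8/7}.$$
The last step uses Hölder's inequality and $|\Omega_m|\le4L$. This proves (8). ∎

## Appendix D: Proof of Theorem 2

Let $\Gamma$ be a large absolute constant. No implied constant in Steps 1–3 depends on $\Gamma$. Set
$$D=\lceil\Gamma B^2K\rceil,\qquad c_0=2\Gamma,\qquad \chi=\frac{D\log M}L.$$
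Condition (9) gives the hypothesis of Lemma 3, and also
$$\rho M\le\frac2\Gamma,\qquad\chi\le\frac1{\kappa\log^2(e/\kappa)},\qquad\chi\le\log M. \tag{23}$$
The hypotheses of Lemma 2 hold as well. Since $T$ is independent of the code, both conclusions hold with probability at least $1-\epsilon-N^{-8}$. The rest of the proof is deterministic.

Fix $h\in\mathbb C^{MQ}$ and use the notation (7). Put $\nu=\|\Psi h\|_2$ and $\ell_m=\|h^m_{T^c}\|_1$. By (2), $\sum_m\ell_m^2\le R^2$.

**Step 1: absorbing the part on $T$.** Apply (6) with $u$ the indicator of $T$. For large $\Gamma$ we have $c_1\sqrt\rho\le1/2$, so
$$\|h^m_T\|_1\le4c_1B\sqrt K\,F_m+\ell_m. \tag{24}$$
Insert this into (8). If $4c_1c_2/\sqrt\Gamma\le1/2$, then $F_m\le2c_2(\nu_m+s_m+\ell_m/\sqrt D)$ for $m\notin I$.

Put $z_m=\max\{F_m-2c_2\nu_m,0\}$. Taking $D'=4^{-i}D$ for $i=0,1,\dots$, we obtain sets $I_i$ with
$$|I_i|\le4^{-i}\chi,\qquad\Big(\sum_{m\notin I_i}z_m^2\Big)^{1/2}\lesssim\frac{2^iR}{\sqrt D}. \tag{25}$$

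**Step 2: summing over carriers.** Let $i_0\ge0$ be the least integer with $4^{-i_0}\chi<1$. Then $I_{i_0}$ is empty, so
$$\Big(\sum_mF_m^2\Big)^{1/2}\lesssim\nu+R\sqrt{\frac{1+\chi}D}. \tag{26}$$
By (23), $i_0\le\log(e/\kappa)$, and hence $i_0\sqrt{\kappa\chi}\le1$.

Let $p_m\in[0,\kappa]$ with $\sum_mp_m\le1$. Group the carriers by the first index $i$ for which $m\notin I_i$. For $i\ge1$, group $i$ lies in $I_{i-1}$, so its total weight is at most $4^{1-i}\kappa\chi$. Cauchy–Schwarz in each group, together with (25), gives
$$\sum_m\sqrt{p_m}\,F_m\lesssim\nu+\frac R{\sqrt D}\big(1+2i_0\sqrt{\kappa\chi}\big)\lesssim\nu+\frac R{\sqrt D}. \tag{27}$$

**Step 3: correlation with the scene.** Let $u\in\mathbb C^{MQ}$ be supported on $T$, with all blocks of norm at most one. Put
$$p_m=\tfrac12\big(\|u^m\|_2^2/K+1/M\big).$$
Then $\sum_mp_m\le1$. Since $\rho\le1/M$, also $\|u^m\|_2+\sqrt{\rho K}\le2\sqrt{Kp_m}$. Sum (6) over $m$, using (24) and $\sum_m\ell_m\le\sqrt M\,R$. This gives
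$$|\langle u,h\rangle|\lesssim B\sqrt K\sum_m\sqrt{p_m}\,F_m+\sqrt{\rho M}\,R. \tag{28}$$

If $u$ consists of the directions of a scene with $\kappa(x)\le\kappa$, then $p_m\le\kappa$. By (23), (27) and (28), $|\langle u,h\rangle|\lesssim B\sqrt K\nu+R/\sqrt\Gamma$. We fix $\Gamma$ so large that, with an absolute constant $c_3$,
$$|\langle u,h\rangle|\le R/2+c_3B\sqrt K\,\nu. \tag{29}$$

If instead $u$ consists of the directions of $h_T$, then (26), (28) and Cauchy–Schwarz give
$$\|h_T\|_{2,1}\lesssim B\sqrt K\,\nu+\sqrt{1+\chi}\,R. \tag{30}$$

**Step 4: recovery.** Take $h=\hat x-x$, so that $\nu\le2\eta$, and let $u$ be as in (4). Since $x$ is feasible,
$$\|x\|_{2,1}\ge\|x+h\|_{2,1}\ge\|x_T\|_{2,1}-|\langle u,h\rangle|+R-\|x_{T^c}\|_{2,1}.$$
With (29), this yields $R\le4\|x_{T^c}\|_{2,1}+4c_3B\sqrt K\,\eta$. By (23), $1+\chi\lesssim\min\{1/\kappa,\log M\}$. Adding (30) proves (10). ∎

## Appendix E: Proof of Theorem 3

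**Part (a).** Some carrier $m$ has $|\Omega_m|<K$. There is then a nonzero $v\in\mathbb C^Q$ supported on $T$, with $\|v\|_\infty\le2$, such that $A_mv$ vanishes on $\Omega_m$.

Each $v_q$ is a difference of two unimodular numbers. For $q\in T$, use these numbers as the $m$-th components of two scenes, and set all their other components on $T$ to one. Both scenes have peak $1/M$, and by (1) they have the same echo.

**Part (b).** The blocks are independent, and their laws are invariant under multiplication by a phase. Hence M2 and M3 hold. Clearly $\kappa(x)=1/s$ and $\|x\|_{2,1}=K$. We construct a scene with the same echo and a small expected norm.

*Step 1: construction.* Write $A$ for the common matrix $A_m$, and put $\alpha^2=\log M/(Ls)$. For $m<s$, let $y_m=\sqrt{s/K}\,Ax^m$. Then $\|y_m\|_{(2)}=1$ and $\mathbb E|y_m(n)|^4\le2$. Let $g_m$ equal $y_m$ where $|y_m|\le1/(2\alpha)$, and zero elsewhere. Thus
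$$\mathbb E|y_m(n)-g_m(n)|^2\le8\alpha^2. \tag{31}$$

Introduce an auxiliary variable $\omega=(q,\theta_0,\dots,\theta_{s-1})$ with independent components. Here $q$ is uniform on $[N]$ and each $\theta_m$ is uniform on the unit circle. Put $\varphi_{n,m}(\omega)=\theta_me^{j2\pi qn/N}$. These functions and their conjugates together form an orthonormal system.

Set $\zeta_{n,m}=\alpha\,\mathrm{Re}\big(\overline{g_m(n)}\varphi_{n,m}\big)$ for $m<s$, and $\zeta_{n,m}=0$ otherwise. Define
$$Y_n=\zeta_{n,C_n}-\frac1M\sum_m\zeta_{n,m},\qquad P(\omega)=\prod_n\big(1+Y_n(\omega)\big).$$
Since $|\zeta_{n,m}|\le1/2$, we have $P\ge0$. For each $\omega$, the mean of $P(\omega)$ over the code is one.

Let $\beta=2/(\alpha(1-1/M))\le4/\alpha$. Define
$$h^m_q=\frac\beta N\,\mathbb E_\theta\big[P(q,\theta)\theta_m\big]\quad(m<s),\qquad h^m=0\quad(m\ge s).$$
Then
$$\mathbb E\|h\|_{2,1}\le\beta\sqrt s,\qquad(Ah^m)(n)=\beta\,\mathbb E_\omega[P\varphi_{n,m}]\quad(m<s). \tag{32}$$

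*Step 2: the echo of $h$.* Fix $x$ and $n$, and condition on $C_n=m<s$. Put $\psi=(1+Y_n)\varphi_{n,m}$, so that $|\psi|\le2$. Expanding the product gives
$$(Ah^m)(n)=\beta\sum_{J\subset[N]\setminus\{n\}}Z_J,\qquad Z_J=\mathbb E_\omega\Big[\psi\prod_{n'\in J}Y_{n'}\Big].$$
Each $Z_J$ depends only on the $C_{n'}$ with $n'\in J$, and has mean zero in each of them. The $Z_J$ are therefore orthogonal.

Orthonormality gives $\beta Z_\emptyset=g_m(n)$. It also gives $\mathbb E_\omega[\varphi_{n,m}Y_{n'}]=0$ for $n'\ne n$. Moreover, $\varphi_{n,m}Y_nY_{n'}$ is odd in $\theta$. Hence $Z_J=0$ when $|J|=1$.

For larger $J$, replacing each $Y_{n'}$ by $\zeta_{n',C_{n'}}$ can only increase $\mathbb E|Z_J|^2$, because centering is an orthogonal projection. Let $\omega'$ be an independent copy of $\omega$, and put
$$W=\frac1M\sum_{n',m'}\zeta_{n',m'}(\omega)\zeta_{n',m'}(\omega').$$
Then $|W|\le\alpha^2Ls=\log M$. Enlarging the sum to all $k$-tuples of pairs $(n_i,m_i)$, we find for $k\ge2$ that
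$$\sum_{|J|=k}\mathbb E|Z_J|^2\le\frac1{k!\,M^k}\sum_{(n_i,m_i)_{i\le k}}\Big|\mathbb E_\omega\Big[\psi\prod_{i=1}^k\zeta_{n_i,m_i}\Big]\Big|^2=\frac{\mathbb E_{\omega,\omega'}\big[\psi(\omega)\overline{\psi(\omega')}W^k\big]}{k!}.$$
The last expression is at most $4(\log M)^{k-2}\,\mathbb E_{\omega,\omega'}W^2/k!$.

By orthogonality of the $\zeta_{n',m'}$,
$$\mathbb E_{\omega,\omega'}W^2=\frac{\alpha^4}{4M^2}\sum_{n'}\sum_{m'<s}|g_{m'}(n')|^4.$$
The mean of this over $x$ is at most $\log^2M/(2Ns)$. Summing over $k\ge2$ and averaging over $x$ gives
$$\mathbb E\big[|(Ah^m)(n)-g_m(n)|^2\,\big|\,C_n=m\big]\le\beta^2\,\frac{2M}{Ns}\le\frac{32}{\log M}. \tag{33}$$

*Step 3: correction.* For $m<s$, let $d_m$ equal $y_m-Ah^m$ on $\Omega_m$ and zero elsewhere, and put $\tilde h^m=A^{-1}d_m$. Set $\tilde h^m=0$ for $m\ge s$. By Parseval's identity, $\|\tilde h^m\|_2=\|d_m\|_{(2)}$. Using $\|\tilde h\|_{2,1}\le\sqrt N\|\tilde h\|_2$ with (31) and (33), we get
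$$\mathbb E\|\tilde h\|_{2,1}\le\Big[Ls\Big(16\alpha^2+\frac{64}{\log M}\Big)\Big]^{1/2}\le4\sqrt{\log M}+8\sqrt{\frac{Ls}{\log M}}.$$

The scene $x'=\sqrt{K/s}\,(h+\tilde h)$ satisfies $\Psi x'=\Psi x$. Together with (32), the last bound gives
$$\mathbb E\|x'\|_{2,1}\le12\sqrt{\frac{KLs}{\log M}}+4\sqrt{K\log M}.$$
Exact recovery of $x$ requires $\|x'\|_{2,1}\ge K$. Markov's inequality now gives (11). ∎
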